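\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\Hp}{\mathbb H}
\newcommand{\Hc}{\overline{\mathbb H}}
\newcommand{\E}{\mathbb E}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{On multiplicity-induced-dominancy for scalar delay-differential equations with arbitrarily many delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a scalar first-order retarded equation with one or two delays, a real characteristic root of maximal multiplicity is known to be the rightmost root, whatever the delays. This is the multiplicity-induced-dominancy (MID) property. We study it for any number of delays $\tau_1<\dots<\tau_N$. We prove that it holds for every $N$ when the delays are proportional to $1,4,\dots,N^2$. It also holds whenever $\tau_j/j^{\alpha_0}$ is nondecreasing, where $\alpha_0$ is an absolute constant that we do not compute. Among sequences with $\tau_j\sim cj^\alpha$, the exponent $2$ is critical: any two given delays can be continued to such a sequence, with the MID property for every initial segment, if and only if $\alpha\ge2$. For delays proportional to $1,2,\dots,N$, the property holds exactly when $N\le4$.
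\end{abstract}

\section{Introduction}

A linear retarded equation with constant coefficients is exponentially stable exactly when all its characteristic roots have negative real part; see \citet[Chapter~7]{Hale}. There are infinitely many such roots, whereas a feedback with pointwise delays has finitely many gains. One can therefore prescribe only a few roots, and one needs a guarantee that all the others lie to their left.

We consider the equation
\begin{equation}\label{eq:dde}
y'(t)+a_0y(t)+\sum_{j=1}^N a_jy(t-\tau_j)=0,\qquad 0<\tau_1<\dots<\tau_N,
\end{equation}
with real coefficients. Its characteristic function is
\begin{equation}\label{eq:Delta}
\Delta(s)=s+a_0+\sum_{j=1}^Na_je^{-s\tau_j}.
\end{equation}
By the bound in \citet[Part Three, Problem~206.2]{PS}, no root of $\Delta$ has multiplicity above $N+1$. \emph{Multiplicity-induced-dominancy} (MID) means that a real root attaining this bound is the rightmost one.

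For a single delay, this phenomenon is well understood. The first-order case follows from \citet{Hayes}. Retarded and neutral equations of any order were treated through Kummer functions by \citet{MBN} and \citet{BMN}. The case $N=2$ of \eqref{eq:dde} was taken up by \citet{F21}, who proved MID for $\tau_1/\tau_2\le2/3$ and sketched a proof for all ratios, based on roots crossing the imaginary axis. The complete result is \citet[Theorem~3.1]{F23}: for any two distinct positive delays, a real triple root is strictly dominant. Section~6 of that paper raises the case $N>2$. It gives a numerical example with three nearby delays in which dominance fails, and anticipates that restrictions on the delays are needed.

This paper finds such restrictions for arbitrary $N$. We prove MID for the delays $\tau_j=j^2\tau$ (Theorem~\ref{thm:squares}), and for all delays with $\tau_j/\tau_{j+1}\le(j/(j+1))^{\alpha_0}$, where $\alpha_0$ is a sufficiently large absolute constant (Theorem~\ref{thm:ratio}). In contrast, the delays $\tau_j=j\tau$ have the MID property only for $N\le4$ (Theorem~\ref{thm:equal}). Our general statement, Theorem~\ref{thm:general}, determines the critical exponent among sequences with $\tau_j\sim cj^\alpha$. If $\alpha<2$, dominance fails for all large $N$. If $\alpha\ge2$, every finite family with the MID property is the beginning of such a sequence for which MID holds for every $N$. By the two-delay theorem, this applies to every pair of delays.

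The starting point is that MID survives the removal of the largest delay. This reduces the question for all $N$ to a question about one Dirichlet series, which for the squares is a primitive of a theta function. The idea of removing the top term of a sparse sum while keeping a zero-free region goes back to the work of \citet{Fejer} on lacunary polynomials.

\section{Definitions and preliminary results}\label{sec:basic}

We write $\Hp=\{z\in\mathbb C\mid\Real z>0\}$ and $\Hp_*=\Hc\setminus\{0\}$.

\begin{defn}
A real root $s_0$ of $\Delta$ is \emph{dominant} if $\Delta$ has no root in $s_0+\Hp$, and \emph{strictly dominant} if it has none in $s_0+\Hp_*$. The family $\tau_1<\dots<\tau_N$ has the \emph{MID property} if, for all real coefficients, every real root of \eqref{eq:Delta} of multiplicity $N+1$ is strictly dominant. An increasing infinite sequence of positive delays is \emph{admissible} if all its initial segments have the MID property.
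\end{defn}

The last two notions do not change when all delays are multiplied by a positive constant. Set
\begin{equation}\label{eq:DN}
\Pi_N(p)=\prod_{j=1}^N\Bigl(1+\frac p{\tau_j}\Bigr),\qquad
D_N(z)=\frac1{2\pi i}\oint\frac{e^{pz}}{p^2\Pi_N(p)}\,dp,
\end{equation}
where the contour surrounds all poles. This is Hermite's integral for a divided difference of the exponential. The residue theorem gives
\begin{equation}\label{eq:res}
D_N(z)=z-m_N+\sum_{j=1}^Nc_{j,N}e^{-\tau_jz},\quad
m_N=\sum_{j=1}^N\frac1{\tau_j},\quad
c_{j,N}=\frac1{\tau_j}\prod_{k\le N,\,k\ne j}\Bigl(1-\frac{\tau_j}{\tau_k}\Bigr)^{-1},
\end{equation}
and differentiation of \eqref{eq:DN} gives
\begin{equation}\label{eq:rec}
D_N+\frac{D_N'}{\tau_N}=D_{N-1},\qquad D_0(z)=z.
\end{equation}

\begin{prop}\label{prop:max}
A real number $s_0$ is a root of multiplicity $N+1$ of $\Delta$ if and only if $\Delta(s_0+z)=D_N(z)$, that is, $a_0=-s_0-m_N$ and $a_j=c_{j,N}e^{s_0\tau_j}$. Hence the MID property holds if and only if $D_N$ has no zero in $\Hp_*$.
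\end{prop}

\begin{proof}
The number $D_N^{(k)}(0)$ is the coefficient of $p^{-k-1}$ in the expansion of $1/(p^2\Pi_N(p))$ at infinity. It vanishes for $k\le N$ and is positive for $k=N+1$. Conversely, $\Delta(s_0+z)-D_N(z)$ is a linear combination of $N+1$ distinct exponentials. If it vanishes to order $N+1$ at $0$, its coefficients solve a homogeneous Vandermonde system, so they are zero.
\end{proof}

The behavior of $D_N$ near other points is described by an interpolation polynomial.

\begin{lem}\label{lem:Q}
Let $z_0\in\mathbb C$, and let $Q$ be the polynomial of degree at most $N+1$ with $Q(0)=1$, $Q'(0)=z_0$, and $Q(-\tau_j)=e^{-\tau_jz_0}$ for $j\le N$. Then $D_N$ vanishes at $z_0$ to order exactly $N+1-\deg Q$. Moreover, if $|\theta|\le\pi/2$ and $\Real(pe^{i\theta})>0$, then
\begin{equation}\label{eq:laplace}
\int_0^{\infty e^{i\theta}}D_N(z_0+z)e^{-pz}\,dz=\frac{Q(p)}{p^2\Pi_N(p)}.
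\end{equation}
\end{lem}

\begin{proof}
Let $R$ be the right-hand side of \eqref{eq:laplace}. Since $(e^{pz_0}-Q(p))/(p^2\Pi_N(p))$ is entire, we have $D_N(z_0+z)=\frac1{2\pi i}\oint R(p)e^{pz}\,dp$. Expanding $R$ at infinity gives the first assertion. Expanding it in partial fractions gives the second.
\end{proof}

The next inequality is of the classical Laguerre and Hermite--Biehler type; see \citet{Levin}. We include a short proof.

\begin{lem}\label{lem:HB}
If $f(z)=z+b_0+\sum_{j=1}^Nb_je^{-\tau_jz}$ has real coefficients and no zero in $\Hp$, then $\Real(f'/f)\ge-\tau_N/2$ in $\Hp$. In particular, $f+f'/\tau_N$ has no zero in $\Hp$.
\end{lem}

\begin{proof}
Fix $a>0$ and let $g(z)=e^{-\tau_N(z-a)}f(2a-z)/f(z)$. On $\Real z\ge a$, the numerator is $O(1+|z|)$, while $f(z)=z+O(1)$ does not vanish. Thus $g$ is holomorphic and bounded there. Since $|g|=1$ on $\Real z=a$, the Phragm\'en--Lindel\"of principle gives $|g|\le1$. Differentiating $\log|g|$ with respect to $\Real z$ on that line yields $-\tau_N-2\Real(f'/f)\le0$.
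\end{proof}

\begin{prop}\label{prop:hered}
\textup{(a)} If $D_N$ has no zero in $\Hp$, then
\begin{equation}\label{eq:hered}
|D_N|\le2|D_{N-1}|\quad\text{and}\quad|D_N'|\le\tau_N|D_{N-1}|\qquad\text{on }\Hc.
\end{equation}
Hence both the absence of zeros in $\Hp$ and the MID property pass from $N$ to $N-1$.

\textup{(b)} An infinite sequence for which no $D_N$ vanishes in $\Hp$ is admissible.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:HB}, $u=D_N'/(\tau_ND_N)$ satisfies $|1+u|\ge\max(1/2,|u|)$ in $\Hp$. Together with \eqref{eq:rec} and continuity, this proves (a).

For (b), suppose that $D_N(iy)=0$ with $y\in\mathbb R\setminus\{0\}$. By \eqref{eq:hered}, $D_M(iy)=0$ for every $M\ge N$. By \eqref{eq:rec}, the multiplicity increases by one with each increment of $M$. So $D_{2N}$ vanishes at $iy$ to order at least $N+1$, and the corresponding polynomial $Q$ of Lemma~\ref{lem:Q} has degree at most $N$. On the real line, $|Q|^2-1$ is then a polynomial of degree at most $2N$ with the $2N+1$ zeros $0,-\tau_1,\dots,-\tau_{2N}$. Hence $Q$ is constant, contrary to $Q'(0)=iy$.
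\end{proof}

We call an infinite sequence of delays \emph{summable} if
\[
m=\sum_j\frac1{\tau_j}<\infty\quad\text{and}\quad\sum_j|c_j|<\infty,\qquad\text{where }c_j=\frac1{\tau_j}\prod_{k\ne j}\Bigl(1-\frac{\tau_j}{\tau_k}\Bigr)^{-1}.
\]
In this case $c_{j,N}=c_j\prod_{k>N}(1-\tau_j/\tau_k)$. By dominated convergence, $D_N$ tends uniformly on $\Hc$ to
\[
D_\infty(z)=z-m+\sum_{j\ge1}c_je^{-\tau_jz}.
\]
In particular, $D_\infty(0)=0$, and \eqref{eq:laplace} with $z_0=0$ and $Q=1$ remains valid for $N=\infty$.

\begin{prop}\label{prop:limit}
A summable sequence is admissible if and only if $D_\infty$ has no zero in $\Hp$.
\end{prop}

\begin{proof}
Necessity follows from Hurwitz's theorem. For sufficiency, fix $N$ and $\varepsilon>0$. The modulus of $D_\infty(z+\varepsilon)$ has a positive lower bound on $\Hc$. Hence, for large $M$, the truncation
\[
z+\varepsilon-m+\sum_{j\le M}c_je^{-\tau_j(z+\varepsilon)}
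\]
has no zero in $\Hp$. Apply the operators $1+\tau_k^{-1}\frac d{dz}$ in the order $k=M,M-1,\dots,N+1$. Each removes the largest remaining delay. By Lemma~\ref{lem:HB}, the resulting function
\[
z+\varepsilon-m+\sum_{N<k\le M}\frac1{\tau_k}+\sum_{j\le N}c_je^{-\tau_j(z+\varepsilon)}\prod_{N<k\le M}\Bigl(1-\frac{\tau_j}{\tau_k}\Bigr)
\]
has no zero in $\Hp$. It tends to $D_N(z+\varepsilon)$ as $M\to\infty$. Applying Hurwitz's theorem and letting $\varepsilon\to0$, we find that $D_N$ has no zero in $\Hp$. Proposition~\ref{prop:hered}(b) concludes the proof.
\end{proof}

\section{Two rationally dependent cases}\label{sec:rational}

We begin with equally spaced delays, for which Proposition~\ref{prop:hered} reduces the problem to two computations.

\begin{thm}\label{thm:equal}
Let $\tau>0$. The family $\tau,2\tau,\dots,N\tau$ has the MID property if and only if $N\le4$.
\end{thm}

\begin{proof}
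Take $\tau=1$. Then $D_N'$ is a polynomial of degree $N$ in $e^{-z}$ with constant term $1$, and it vanishes to order $N$ at $z=0$. Thus $D_N'(z)=(1-e^{-z})^N$, and
\[
D_4(z)=z-\tfrac{25}{12}+4e^{-z}-3e^{-2z}+\tfrac43e^{-3z}-\tfrac14e^{-4z}.
\]
Writing $c=\cos y$, we obtain
\[
\Real D_4(iy)=\tfrac23(1-c)^3(1+3c),\qquad
\Imag D_4(iy)=y-\bigl(\tfrac83-5c+\tfrac{16}3c^2-2c^3\bigr)\sin y.
\]
At $z=8\pi i/3$, we have $D_4(z)=-\frac98+i\bigl(\frac{8\pi}3-\frac{27\sqrt3}8\bigr)$, so $5|D_4(z)|<15<3^{5/2}=|D_5'(z)|$. By Proposition~\ref{prop:hered}(a), $D_N$ has a zero in $\Hp$ for $N=5$, and therefore for every $N\ge5$.

By the same proposition, it remains to prove MID for $N=4$. Let $y_1=\arccos(-1/3)$. The real part of $D_4(iy)$ is positive on $(0,y_1)$ and negative just after $y_1$. At its zeros, the imaginary part equals $y-5\sin y$. This is negative at $y_1$ and positive at all later zeros. Thus $D_4(iy)\ne0$ for $y>0$. Its continuous argument, starting from $5\pi/2$, equals $3\pi/2$ at $y_1$, stays in $(-\pi/2,3\pi/2)$ afterwards, and tends to $\pi/2$.

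Consequently, the argument of the entire function $D_4(z)/z^5$ increases by $4\pi$ as $z$ descends the imaginary axis. It decreases by $4\pi+o(1)$ along a large right semicircle. By the argument principle, there is no zero in $\Hp$.
\end{proof}

For quadratically spaced delays, there is no restriction on $N$.

\begin{thm}\label{thm:squares}
Let $N\ge1$, $\tau>0$, and $\tau_j=j^2\tau$ for $j=1,\dots,N$. If $s_0\in\mathbb R$ is a root of multiplicity $N+1$ of $\Delta$, then $s_0$ is strictly dominant. If moreover $s_0<0$, equation \eqref{eq:dde} is exponentially stable.
\end{thm}

\begin{proof}
Take $\tau=1$ and consider the infinite sequence $(j^2)$. The product formula for the sine gives $\prod_{k\ne j}(1-j^2/k^2)=(-1)^{j+1}/2$. So the sequence is summable, $m=\pi^2/6$, and
\[
D_\infty(z)=z-m-2\sum_{j\ge1}\frac{(-1)^j}{j^2}e^{-j^2z}.
\]
By Proposition~\ref{prop:limit}, it suffices to exclude a zero $z\in\Hp$ of $D_\infty$. Suppose that there is one.

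We first show that $|z|\le2m$. With $x=\Real z$, the series gives $|z-m|\le2me^{-x}$. If $x\le m/2$, then $|z|^2=|z-m|^2+2mx-m^2\le4m^2$. If $x>m/2$, then $x>\log2$, so $|z-m|\le m$ and again $|z|\le2m$.

Next, put $\zeta=\pi^2/(4z)$. Jacobi's transformation of the theta function reads
\begin{equation}\label{eq:jacobi}
D_\infty'(z)=\sum_{j\in\mathbb Z}(-1)^je^{-j^2z}=2\sqrt{\frac\pi z}\sum_{k=1,3,5,\dots}e^{-k^2\zeta}.
\end{equation}
(For the link between such series and the product $\prod(1+p/j^2)^{-1}$, see \citealp{BPY}.) Integrating over the segment $[0,z]$, parametrized by $z/(1+u)$, we get
\begin{equation}\label{eq:U}
D_\infty(z)=2\sqrt{\pi z}\sum_{k=1,3,5,\dots}e^{-k^2\zeta}U(k^2\zeta),\qquad
U(\zeta)=\int_0^\infty\frac{e^{-u\zeta}\,du}{(1+u)^{3/2}}.
\end{equation}
Let $X$ be a gamma random variable with $\E e^{-uX}=(1+u)^{-3/2}$, so that $\E X=3/2$. Then $U(\zeta)=\E(\zeta+X)^{-1}$, whence $|U(k^2\zeta)|\le1/(k^2|\zeta|)$. With $\vartheta=\arg\zeta$, we also have
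\[
\Real\frac{e^{i\vartheta/2}}{\zeta+X}=\frac{(|\zeta|+X)\cos(\vartheta/2)}{|\zeta+X|^2}\ge\frac1{\sqrt2\,(|\zeta|+X)}.
\]
Jensen's inequality yields $|U(\zeta)|\ge1/\bigl(\sqrt2(|\zeta|+3/2)\bigr)$. Since the sum in \eqref{eq:U} vanishes, its first term is bounded in modulus by the sum of the moduli of the others. Using $3/(2|\zeta|)=|z|/m\le2$, we arrive at
\[
1\le\sqrt2\Bigl(1+\frac3{2|\zeta|}\Bigr)\sum_{k=3,5,\dots}\frac1{k^2}\le3\sqrt2\Bigl(\frac{\pi^2}8-1\Bigr)<0.992,
\]
a contradiction.
\end{proof}

This proof uses an identity specific to the squares. The next section treats delays with no arithmetic structure.

\section{Bounded delay ratios}\label{sec:ratio}

We shall use two elementary facts. First, if $z=|z|e^{i\theta}\in\Hp_*$ and $r>0$, the contour in \eqref{eq:DN} can be replaced by the line $\Real(pe^{i\theta})=r$. Indeed, all poles lie on the side of this line where $e^{pz}$ is bounded. Second, for $|\theta|\le\pi/2$, $\tau>0$, and $p\ne0$,
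\begin{equation}\label{eq:factor}
\Bigl|1+\frac p\tau\Bigr|\ge|p|\Real\Bigl(\frac{e^{-i\theta}}p+\frac{e^{-i\theta}}\tau\Bigr)\ge\frac{\Real(pe^{i\theta})}{|p|}.
\end{equation}

\begin{thm}\label{thm:ratio}
There is an absolute constant $\alpha_0>0$ such that, for every $N$, every family of positive delays satisfying
\[
\frac{\tau_j}{\tau_{j+1}}\le\Bigl(\frac j{j+1}\Bigr)^{\alpha_0},\qquad j=1,\dots,N-1,
\]
has the MID property.
\end{thm}

\begin{proof}
Otherwise, there is a sequence of counterexamples, indexed by $\nu$, in which $\tau_j/j^\alpha$ is nondecreasing in $j$, $\alpha\to\infty$, and $D_N(z)=0$ for some $z\in\Hp_*$. We mostly omit $\nu$ and assume $\alpha\ge4$. After rescaling the delays, $|z|=1$. Let $k$ be the number of indices with $\tau_j\le j$. These are the first $k$ indices, since $\tau_j/j$ increases. Along a subsequence, $k$ is constant or tends to infinity.

For integers $l\ge0$ and $J\ge\max(l,1)$, we have
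\begin{equation}\label{eq:binom}
\prod_{l<j<J}\Bigl(\frac{J^2}{j^2}-1\Bigr)\ge\frac{l!^2}{2J^{2l}}\binom{2J}J,\qquad
\prod_{j>J}\Bigl(1-\frac{J^2}{j^2}\Bigr)=\binom{2J}J^{-1}.
\end{equation}
The first relation is an equality for $l=0$, and each factor omitted for $l>0$ is at most $J^2/j^2$.

\emph{Case 1: $k$ is constant.} Put $\tau_j=\infty$ for $j>N$. We may assume that $z$ converges to some $z_*$ and that each $\tau_j$ converges in $[0,\infty]$. We have $\tau_{k+1}>1$, and the ratio of two consecutive delays with fixed indices tends to infinity. Hence only the first $l$ limits are finite, for some $l\ge0$, and the first $l-1$ are zero. Moreover,
\begin{equation}\label{eq:small}
\sum_{j>l}\frac{j^{2l}}{\tau_j}\le\frac1{\tau_{l+1}}\sum_{j>l}j^{2l}\Bigl(\frac{l+1}j\Bigr)^\alpha\longrightarrow0.
\end{equation}
The number $D_N(z)/(\tau_1\cdots\tau_l)$ is the sum of the residues of
\[
e^{pz}p^{-2}\prod_{j\le l}(p+\tau_j)^{-1}\prod_{l<j\le N}(1+p/\tau_j)^{-1}.
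\]
Since $|1-\tau_J/\tau_j|\ge|1-J^2/j^2|$, \eqref{eq:binom} shows that, for large $\nu$, the residue at $-\tau_J$ has modulus at most $2J^{2l}/\tau_J$ for all $J>l$. By \eqref{eq:small}, these residues have total contribution $o(1)$, and the last product tends to $1$ locally uniformly. Write the sum of the other residues as an integral over a fixed circle. Its limit is $z_*$ if $l=0$. If $l\ge1$ and $a=\lim\tau_l$, its limit is
\[
\frac1{2\pi i}\oint\frac{e^{pz_*}\,dp}{p^{l+1}(p+a)}=\frac{z_*^{l+1}}{l!}\int_0^1(1-t)^le^{-az_*t}\,dt,
\]
which is nonzero by Lemma~\ref{lem:single} in Appendix~\ref{app:G}. This contradicts $D_N(z)=0$.

\emph{Case 2: $k\to\infty$.} Substitute $p=kw/z$. For every $u>0$, $D_N(z)$ is a nonzero multiple of $\int_{\Real w=u}e^{-kH_\nu(w)}\,dw$, where, with principal logarithms,
\[
kH_\nu(w)=-kw+2\log w+\sum_{j\le k}\log\Bigl(w+\frac{z\tau_j}k\Bigr)+\sum_{k<j\le N}\log\Bigl(1+\frac{kw}{z\tau_j}\Bigr).
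\]
We have $\tau_j/k\le(j/k)^\alpha$ for $j\le k$ and $k/\tau_j\le((k+1)/j)^\alpha$ for $j>k$. So $\sum_{j\le k}\tau_j/k$ and $\sum_{j>k}k/\tau_j$ are both at most $1+(k+1)/(\alpha-1)=o(k)$. On compact subsets of $\Hp$, both $\log(w+tz)-\log w$ and $\log(1+tw/z)$ are $O(t)$, uniformly for $t\ge0$. Therefore $H_\nu(w)\to\log w-w$ locally uniformly in $\Hp$.

Now let $1/2\le\Real w\le2$ and $|w|\ge2$. For $j\le k$, we have $|w+z\tau_j/k|\ge|w|/2$. Let $J\ge k$ be the number of delays not exceeding $|p|=k|w|$. If $J>k$, then $(J/(k+1))^\alpha\le\tau_J/\tau_{k+1}\le|w|$. So $J\le2k|w|^{1/\alpha}$ in all cases. The factor $|1+p/\tau_j|$ is at least $J^2/j^2-1$ for $k<j<J$, and at least $1-(J+1)^2/j^2$ for $j>J+1$. For $j\in\{J,J+1\}$, it is at least $1/(2|w|)$ by \eqref{eq:factor}. Using \eqref{eq:binom} and $\binom{2J+2}{J+1}\le4\binom{2J}J$, we get
\[
\prod_{k<j\le N}\Bigl|1+\frac p{\tau_j}\Bigr|\ge\frac{k!^2}{32|w|^2J^{2k}}\ge\frac{(2e|w|^{1/\alpha})^{-2k}}{32|w|^2}.
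\]
Hence $\Real H_\nu(w)\ge\frac12\log|w|-C$ with an absolute constant $C$. Lemma~\ref{lem:saddle} in Appendix~\ref{app:saddle} now applies with $w_*=1$. It gives $D_N(z)\ne0$ for large $\nu$, again a contradiction.
\end{proof}

Theorem~\ref{thm:ratio} covers all families with $\tau_{j+1}\ge2^{\alpha_0}\tau_j$, and it also allows consecutive ratios to tend to $1$. Its proof gives no value for $\alpha_0$. Theorem~\ref{thm:general} below shows that necessarily $\alpha_0\ge2$.

\section{Explicit illustration}

For $\tau_j=j^2\tau$, Proposition~\ref{prop:max} gives
\[
s_0=-a_0-\frac1\tau\sum_{j=1}^N\frac1{j^2},\qquad
a_j=\frac{2(-1)^{j+1}}{j^2\tau}\,\frac{N!^2}{(N-j)!\,(N+j)!}\,e^{j^2\tau s_0}.
\]
For instance, $\tau=1$ and $N=3$ give
\[
D_3(z)=z-\tfrac{49}{36}+\tfrac32e^{-z}-\tfrac3{20}e^{-4z}+\tfrac1{90}e^{-9z},
\]
which has a quadruple zero at the origin and no other zero in $\Hc$. If $s_0\le0$, then $\sum_{j\ge1}|a_j|<\pi^2/(3\tau)$ for every $N$. Thus a strictly dominant root of arbitrarily high multiplicity can be assigned with a fixed smallest delay and bounded total gain.

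\section{General statement}\label{sec:general}

We now determine which power laws are compatible with MID for every $N$.

\begin{thm}\label{thm:general}
Let $\sigma_1<\dots<\sigma_k$ be a family with the MID property, for instance any two positive delays, and let $\alpha>0$. There is an admissible sequence that begins with $\sigma_1,\dots,\sigma_k$ and satisfies $\tau_j\sim cj^\alpha$ for some $c>0$ if and only if $\alpha\ge2$. More precisely:
\begin{enumerate}
\item[\textup{(a)}] Let $(\tau_j)$ be any increasing positive sequence with $\tau_j\sim cj^\alpha$, where $c>0$ and $0<\alpha<2$. For all large $N$, a real root of multiplicity $N+1$ of \eqref{eq:Delta} is not dominant.
\item[\textup{(b)}] Let $\lambda_j=j^2$, or let $(\lambda_j)$ be an increasing positive sequence with $\lambda_{j+1}-\lambda_j\sim cj^{\alpha-1}$, where $c>0$ and $\alpha>2$. There are finitely many further delays $\sigma_{k+1},\dots,\sigma_K$ such that $\sigma_1,\dots,\sigma_K,T\lambda_1,T\lambda_2,\dots$ is admissible for all large $T$.
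\end{enumerate}
\end{thm}

For $\alpha>1$, we put $\rho=1/\alpha$ and $A=\pi\rho/\sin\pi\rho$, and recall the classical integrals
\begin{equation}\label{eq:integrals}
\int_0^\infty\log\Bigl(1+\frac p{u^\alpha}\Bigr)du=\frac A\rho\,p^\rho\quad(|\arg p|<\pi),\qquad
\int_0^\infty\log|1-u^{-\alpha}|\,du=\pi\cot\pi\rho.
\end{equation}
The threshold comes from the change of sign of the second integral at $\alpha=2$.

\begin{proof}[Proof of Theorem~\ref{thm:general}\textup{(a)}]
Take $c=1$. If the assertion fails, then by Proposition~\ref{prop:hered}(a) no $D_N$ vanishes in $\Hp$, and
\begin{equation}\label{eq:crude}
|D_N(z)|\le2^N|z|\qquad\text{on }\Hc.
\end{equation}
Let $S_N$ be a sum of independent exponential random variables with rates $\tau_1,\dots,\tau_N$. Since $\E e^{-pS_N}=1/\Pi_N(p)$, formula \eqref{eq:laplace} gives $D_N(x)=\E\max(x-S_N,0)$ for $x>0$. Thus
\begin{equation}\label{eq:real}
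0<D_N(x)\le x,\qquad D_N(x)\ge x-m_N,\qquad0\le D_N'(x)\le1.
\end{equation}
Set $h_N=N/\tau_N$ and $L_N(\zeta)=N^{-1}\log D_N(h_N\zeta)$ for $\zeta\in\Hp$, with $L_N$ real on the real axis. By Lemma~\ref{lem:HB}, $\Real L_N'\ge-1/2$.

\begin{claim}\label{claim:q}
The functions $L_N'$ converge locally uniformly in $\Hp$ to a function $q$ such that
\[
q(Z(v))=v\quad\text{for all }v>0,\qquad\text{where }Z(v)=\int_0^1\frac{du}{v+u^\alpha}.
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:q}]
Fix $v>0$ and let $p=v\tau_N$. The function $\varphi(x)=p^2\Pi_N(p)e^{-px}D_N(x)$, extended by zero for $x\le0$, is the density of a sum of independent exponential variables with rates $p,p,p+\tau_1,\dots,p+\tau_N$. Its mean $\mu$ satisfies $\mu/h_N\to Z(v)$, and its standard deviation $d$ is at most $\sqrt{N+2}/p=o(h_N)$.

By Chebyshev's inequality, $\varphi\ge3/(16d)$ somewhere in $[\mu-2d,\mu+2d]$, while $\varphi\le1/(8d)$ somewhere in each adjacent interval of length $2d$. So $\varphi$ has a local maximum at a point $x_N>0$ with $|x_N-\mu|\le4d$. This gives $L_N'(x_N/h_N)=v$ and $x_N/h_N\to Z(v)$.

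Since also $\Real L_N'\ge-1/2$, the sequence $(L_N')$ is locally bounded. Each of its limit points satisfies the stated identity, so the limit point is unique by the identity theorem.
\end{proof}

\emph{Case 1: $\alpha<1$.} Here $m_N/h_N$ is bounded. For large real $\zeta$, \eqref{eq:real} gives
\[
0\le L_N'(\zeta)\le\frac1{N(\zeta-m_N/h_N)}\longrightarrow0.
\]
Thus $q$ vanishes identically, contrary to Claim~\ref{claim:q}.

In the other two cases, we shall see that $q$ has a primitive $L$ with $L(\xi)\to0$ as $\xi\to+\infty$. For fixed $\xi>0$, we have $L_N-L_N(\xi)\to L-L(\xi)$, and $\limsup L_N(\xi)\le0$ by \eqref{eq:real}. Taking $\xi$ arbitrarily large, we obtain
\begin{equation}\label{eq:upper}
\Real L_N\le\Real L+o(1)\qquad\text{locally uniformly in }\Hp.
\end{equation}
Given $\zeta_0\in\Hc$, let $Q$ be the polynomial of Lemma~\ref{lem:Q} for $z_0=h_N\zeta_0$. Put $P_N(v)=Q(\tau_Nv)$ and $v_j=-\tau_j/\tau_N\in[-1,0)$. Then
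\begin{equation}\label{eq:P}
\deg P_N\le N+1,\qquad P_N(0)=1,\qquad P_N'(0)=N\zeta_0,\qquad P_N(v_j)=e^{Nv_j\zeta_0}.
\end{equation}
We have $\max_{j\le N}|v_j+(j/N)^\alpha|\to0$ and $N^{-1}\sum_j\log|v_j|\to-\alpha$. Hence, locally uniformly off $[-1,0]$,
\[
\frac1N\log|\Pi_N(\tau_Nv)|\longrightarrow V(v)=\int_0^1\log\Bigl|1+\frac v{u^\alpha}\Bigr|\,du.
\]
The function $V$ is continuous on $\mathbb C$. By \eqref{eq:laplace}, with the same uniformity,
\begin{equation}\label{eq:Pbound}
|P_N(v)|\le e^{N(V(v)+o(1))}\int_0^{\infty e^{i\theta}}\bigl|D_N(h_N(\zeta_0+\zeta))e^{-Nv\zeta}\bigr|\,|d\zeta|
\end{equation}
whenever $|\theta|\le\pi/2$ and $\Real(ve^{i\theta})>0$.

\emph{Case 2: $\alpha=1$.} Now $Z(v)=\log(1+1/v)$, so $L(\zeta)=\log(1-e^{-\zeta})$. Direct computation gives, for $v>0$,
\[
\sup_{\xi>0}\bigl(L(\xi)-v\xi\bigr)=v\log v-(1+v)\log(1+v)=-V(v).
\]
Take $\zeta_0=2\pi i$, $\theta=0$, and $v\in[1,R]$ in \eqref{eq:Pbound}, and split the integral at $\delta$ and $1/\delta$. By \eqref{eq:upper} and the periodicity of $L$, the middle part is at most $e^{N(-V(v)+o(1))}$. Since $\Real L_N'\ge-1/2$, the first part is at most $e^{N(L(\delta)+\delta/2+o(1))}$. By \eqref{eq:crude}, the last part is at most $e^{N(\log2-1/\delta+o(1))}$. Choosing $\delta$ small in terms of $R$, we get $|P_N|\le e^{o(N)}$ on $[1,R]$, for every $R$.

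Bernstein's inequality states that a polynomial of degree $n$ bounded by $1$ on $[-1,1]$ is bounded by $\varrho^n$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho$. Under the increasing affine map from $[1,R]$ onto $[-1,1]$, the disc $|v|\le6$ shrinks to $-1$ as $R\to\infty$. Therefore $|P_N|\le e^{o(N)}$ on this disc.

By \eqref{eq:P}, the polynomial $P_N(v)\overline{P_N(\bar v)}-1$ vanishes at $v_1,\dots,v_N$. Divide it by $\prod_j(v-v_j)$ and apply the maximum principle on $|v|\le6$. This gives
\[
\bigl|P_N(v)\overline{P_N(\bar v)}-1\bigr|\le(2/5)^Ne^{o(N)}\qquad\text{for }|v|\le1.
\]
For large $N$, the function $\log P_N$ is thus holomorphic in the unit disc, vanishes at $0$, and has real part at most $o(N)$. The Borel--Carath\'eodory inequality yields $P_N'(0)=o(N)$, whereas $P_N'(0)=2\pi iN$ by \eqref{eq:P}.

\emph{Case 3: $1<\alpha<2$.} We have $Z(v)=Av^{\rho-1}-B(v)$, where $B(v)=\int_1^\infty(v+u^\alpha)^{-1}du$ is holomorphic for $|v|<1$. Let $\gamma=1/(1-\rho)>1$. For $\zeta\in\Hp$ of large modulus, the map
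\[
w\longmapsto\zeta+B\bigl((A/w)^\gamma\bigr)
\]
is a contraction of the disc $|w-\zeta|\le B(0)+1$. Its fixed point $w(\zeta)$ is holomorphic in $\zeta$. By Claim~\ref{claim:q}, $q(\zeta)=(A/w(\zeta))^\gamma$ for large real $\zeta$, and hence for all $\zeta\in\Hp$ of large modulus. So $q(\zeta)=O(|\zeta|^{-\gamma})$, and $L(\zeta)=-\int_0^\infty q(\zeta+x)\,dx$ tends to zero as $|\zeta|\to\infty$ in $\Hp$.

By \eqref{eq:integrals}, $V(-t)=\pi\cot(\pi\rho)t^\rho+O(t)$, which is negative for small $t>0$. Choose $v_*\in(-1,0)$ and $r,\eta>0$ such that $V\le-4\eta$ on the disc $\Omega=\{|v-v_*|\le2r\}$. Let $0<\delta<r/2$. Take $\zeta_0=\eta+iY$, with $Y$ so large that $\Real L\le\eta$ on the segment $\zeta_0+i[-1/\delta,1/\delta]$.

For $v\in\Omega$ with $\pm\Imag v\ge\delta$, use \eqref{eq:Pbound} with $\theta=\mp\pi/2$. Estimate the integral by \eqref{eq:upper} for $|\zeta|\le1/\delta$ and by \eqref{eq:crude} beyond. It is at most $e^{N(\eta+o(1))}$, so $|P_N(v)|\le e^{-2N\eta}$ at these points for large $N$. These points include the disc of radius $r/2$ centered at $v_*+ir$. Since $\deg P_N\le N+1$, it follows that $|P_N|\le6^{N+1}$ on all of $\Omega$.

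For large $N$, some $v_j$ lies within distance $r$ of $v_*$. The proportion of the circle $|v-v_j|=r$ on which $|\Imag v|<\delta$ is at most $\delta/r$. By \eqref{eq:P} and the subharmonicity of $\log|P_N|$,
\[
-N\eta\le\log|P_N(v_j)|\le-2N\eta\Bigl(1-\frac\delta r\Bigr)+\frac\delta r(N+1)\log6.
\]
This is false if $\delta$ was chosen small enough, which completes the proof.
\end{proof}

For part (b), we join two families of delays of very different sizes. Let $\lambda$ be a finite family or a summable sequence, and let $D$ and $\Pi$ be its functions from Section~\ref{sec:basic}. Define
\[
G_1=D,\qquad G_n(z)=n\int_0^zG_{n-1}(u)\,du,
\]
so that $G_n$ has Laplace transform $n!/(p^{n+1}\Pi(p))$. We say that $\lambda$ satisfies $(R_n)$ if, for some constant $C$,
\[
|G_n(tz)|\le C|G_n(z)|\qquad\text{for all }z\in\Hc\text{ and }t\in[0,1].
\]
This condition is invariant under scaling of $\lambda$. It implies that $G_n$ has no zero in $\Hp_*$. Otherwise $G_n$ would vanish on a segment, and hence identically, by reflection if the segment lies on the imaginary axis.

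\begin{prop}\label{prop:glue}
Suppose that $\sigma_1<\dots<\sigma_k$ has the MID property and that $\lambda$ satisfies $(R_{k+1})$. For all small $\varepsilon>0$, the family $\varepsilon\sigma_1,\dots,\varepsilon\sigma_k,\lambda_1,\lambda_2,\dots$ has the MID property if it is finite, and is admissible otherwise.
\end{prop}

\begin{proof}
Let $c_j$ be the coefficient of $e^{-\lambda_jz}$ in $D$. In the joined family, it becomes $c_j\prod_l(1-\lambda_j/(\varepsilon\sigma_l))^{-1}$, which has modulus at most $|c_j|$ if $2\varepsilon\sigma_k\le\lambda_1$. So the joined family is finite or summable. Denote its function by $D^\varepsilon$. By Propositions~\ref{prop:max} and~\ref{prop:limit}, it suffices to show that $D^\varepsilon$ has no zero in $\Hp_*$.

Write $\prod_l\frac p{p+\sigma_l}=1+\sum_l\frac{\beta_l}{p+\sigma_l}$. Comparing Laplace transforms gives, on $\Hc$,
\[
\frac{(k+1)!}{\varepsilon^k\sigma_1\cdots\sigma_k}D^\varepsilon(z)=G_{k+1}(z)+\varepsilon\sum_{l=1}^k\beta_l\int_0^ze^{-\varepsilon\sigma_l(z-u)}G_{k+1}(u)\,du.
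\]
By $(R_{k+1})$, the last term has modulus at most $C\varepsilon|z||G_{k+1}(z)|\sum_l|\beta_l|$. Hence there is $\delta>0$, independent of $\varepsilon$, such that $D^\varepsilon(z)\ne0$ for $z\in\Hp_*$ with $\varepsilon|z|\le\delta$.

Let $E$ be the function \eqref{eq:res} of the family $\sigma$. In $\varepsilon D^\varepsilon(\zeta/\varepsilon)$, the coefficient of $e^{-\sigma_l\zeta}$ is that of $E$ divided by $\Pi(-\varepsilon\sigma_l)$. The constant term differs from that of $E$ by $\varepsilon\sum1/\lambda_j$, and the remaining exponentials contribute at most $\varepsilon\sum|c_j|$. Thus $\varepsilon D^\varepsilon(\zeta/\varepsilon)\to E(\zeta)$ uniformly on $\Hc$. By the MID property, $|E|$ has a positive lower bound on $\Hc\cap\{|\zeta|\ge\delta\}$. For small $\varepsilon$, this excludes zeros with $\varepsilon|z|\ge\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}\textup{(b)}]
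By Lemma~\ref{lem:single} in Appendix~\ref{app:G}, a single delay satisfies $(R_n)$ for every $n\ge1$. By Proposition~\ref{prop:glue} and scaling, any family with the MID property can therefore be extended by one sufficiently large delay. Repeating this, we extend $\sigma$ to any prescribed length $K$. By Lemmas~\ref{lem:sq} and~\ref{lem:super}, $\lambda$ is summable and satisfies $(R_{K+1})$ if $K$ is large. Apply Proposition~\ref{prop:glue} once more and multiply all delays by $T=1/\varepsilon$.

The choice $\lambda_j=j^\alpha$, together with part (a), gives the first assertion of the theorem.
\end{proof}

Two questions remain open. We do not know whether the exact sequence $(j^\alpha)$ is admissible for every $\alpha>2$; our results give this for $\alpha\ge\alpha_0$, and for the other $\alpha>2$ after finitely many smaller delays are added. We also do not know whether every admissible sequence, without a power-law assumption, satisfies $\liminf\tau_j/j^2>0$.

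\appendix

\section{A saddle-point estimate}\label{app:saddle}

We use the following form of Laplace's method.

\begin{lem}\label{lem:saddle}
Let $\Lambda_\nu\to\infty$, and let $H_\nu$ be holomorphic functions converging to $H$ locally uniformly in $\Hp$. Suppose that $\Real H$ attains its minimum on the line $\Real w=1$ at a single point $w_*$, and that $H'(w_*)=0$ and $\Real H''(w_*)<0$. Suppose also that, for some $b,C>0$ independent of $\nu$,
\[
\Real H_\nu(w)\ge b\log|w|-C\qquad\text{whenever }\tfrac12\le\Real w\le2\text{ and }|w|\ge2.
\]
Then there are real numbers $u_\nu\to1$ such that
\[
\liminf_{\nu\to\infty}\frac{\bigl|\int_{\Real w=u_\nu}e^{-\Lambda_\nu H_\nu(w)}\,dw\bigr|}{\int_{\Real w=u_\nu}|e^{-\Lambda_\nu H_\nu(w)}|\,|dw|}>0.
\]
\end{lem}

\begin{proof}
By Hurwitz's theorem, there are points $w_\nu\to w_*$ with $H_\nu'(w_\nu)=0$. Set $u_\nu=\Real w_\nu$ and $g_\nu(\eta)=H_\nu(w_\nu+i\eta)-H_\nu(w_\nu)$. We can choose $\delta,c>0$ and $R>2$ such that, for large $\nu$, the function $\Real g_\nu(\eta)$ is at least $c\eta^2$ for $|\eta|\le\delta$, at least $c$ for $\delta\le|\eta|\le R$, and at least $\frac b2\log|\eta|$ for $|\eta|\ge R$.

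The integral of $|e^{-\Lambda_\nu g_\nu}|$ over $|\eta|\ge\delta$ is thus exponentially small in $\Lambda_\nu$. On $|\eta|\le\delta$, substitute $\eta=x/\sqrt{\Lambda_\nu}$ and use dominated convergence. This gives
\[
\sqrt{\Lambda_\nu}\int_{\mathbb R}e^{-\Lambda_\nu g_\nu(\eta)}\,d\eta\longrightarrow\int_{\mathbb R}e^{H''(w_*)x^2/2}\,dx\ne0.
\]
The same argument gives a finite limit when the integrand is replaced by its modulus.
\end{proof}

\section{Properties of $G_n$}\label{app:G}

We verify $(R_n)$ for the three kinds of families used in Section~\ref{sec:general}. The nonvanishing in the first lemma is a special case of the theorem of \citet{Polya} on monotone kernels.

\begin{lem}\label{lem:single}
Let $n\ge1$ and $K_n(z)=\int_0^1(1-t)^ne^{-zt}\,dt$. Then $(1+|z|)|K_n(z)|$ lies between two positive constants on $\Hc$. In particular, a single delay satisfies $(R_n)$.
\end{lem}

\begin{proof}
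We have $K_n(0)>0$ and $zK_n(z)=1-n\int_0^1(1-t)^{n-1}e^{-zt}\,dt$. The subtracted term has modulus less than $1$ on $\Hp_*$ and is $O(1/|z|)$ there. This proves the first assertion. For the single delay $1$, we have $G_n(z)=z^{n+1}K_n(z)$, and the second assertion follows.
\end{proof}

\begin{lem}\label{lem:sq}
The sequence $\lambda_j=j^2$ is summable and satisfies $(R_n)$ for all large $n$.
\end{lem}

\begin{proof}
Summability was shown in the proof of Theorem~\ref{thm:squares}. By continuity, it suffices to consider $z\in\Hp$. Write $1/\Pi(p)=\sum_l\gamma_lp^l$ for $|p|<1$. Computing residues for finitely many delays and passing to the limit, we find
\[
G_n(z)=\sum_{l=0}^n\gamma_l\frac{n!}{(n-l)!}z^{n-l}+n!\sum_jc_j(-\lambda_j)^{1-n}e^{-\lambda_jz}.
\]
As $n\to\infty$, this gives $G_n(z)/z^n=1/\Pi(n/z)+o(1)$ uniformly for $|z|\ge2n$. For large $n$, $|G_n(z)|$ is thus comparable to $|z|^n$ in that region. It remains to prove the inequality in $(R_n)$ for $|z|\le2n$.

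Let $I_{-1}(x)=e^{-x^2}$ and $I_l(x)=\frac1{l!}\int_0^\infty u^le^{-(u+x)^2}du$ for $l\ge0$. Then $I_l'=-I_{l-1}$ and, for $l\ge1$, $I_{l-2}=2xI_{l-1}+2lI_l$. It follows that
\[
\frac d{dz}\bigl[z^{l/2}I_l(a/\sqrt z)\bigr]=\tfrac14z^{l/2-1}I_{l-2}(a/\sqrt z).
\]
Integrating \eqref{eq:jacobi} $n$ times from $0$, we obtain, with $I=I_{2n-1}$ and $x=\pi/(2\sqrt z)$,
\begin{equation}\label{eq:Gsq}
G_n(z)=2\sqrt\pi\,4^nn!\,z^{n-1/2}\sum_{k=1,3,5,\dots}I(kx).
\end{equation}
Here $|\arg x|<\pi/4$ and $|x|^2\ge\pi^2/(8n)$.

The function $y=e^{x^2/2}I$ solves $y''=fy$, where $f(x)=x^2+M$ and $M=4n-1$. It tends to zero along every ray from $0$ in this sector. We use the Liouville--Green bound of \citet[Chapter~6, Theorem~11.1]{Olver}. On a ray where $f\ne0$ and $\Real\int\sqrt f$ increases, it provides a solution
\[
f^{-1/4}e^{-\int\sqrt f}(1+\epsilon),\qquad|\epsilon|\le e^{\mathcal V}-1,\qquad\mathcal V=\int\bigl|f^{-1/4}(f^{-1/4})''\bigr|\,|dx|.
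\]
In our sector, this is the recessive solution, so $y$ is a nonzero multiple of it. Since $|f|\ge(|x|^2+M)/\sqrt2$, we have $\mathcal V=O(1/n)$ uniformly in the ray. Moreover,
\[
2\bigl(\Real(x\sqrt f)\bigr)^2=|x^2f|+\Real(x^2f)\ge|x|^2\sqrt{|x|^4+M^2}-|x|^4.
\]
The right-hand side increases with $|x|$, and at $|x|^2=\pi^2/(8n)$ it tends to $\pi^2/2>9/2$. As $\Real(x\sqrt f)>0$, we conclude that $\Real(x\sqrt f)\ge3/2$ in our range, for large $n$. Both $|f|^{-1/4}$ and $|e^{-x^2/2}|$ decrease along the ray. Therefore, uniformly in $x$ and in real $t\ge1$,
\begin{equation}\label{eq:Idecay}
|I(tx)|\le(1+O(1/n))\,t^{-3/2}|I(x)|.
\end{equation}
By convexity, $\sum_{k=3,5,\dots}k^{-3/2}\le\frac12\int_2^\infty t^{-3/2}dt=1/\sqrt2$. For large fixed $n$, \eqref{eq:Gsq} thus shows that $|G_n(z)|$ is comparable to $|z|^{n-1/2}|I(x)|$. A second use of \eqref{eq:Idecay} gives the required inequality.
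\end{proof}

\begin{lem}\label{lem:super}
Let $(\lambda_j)$ be an increasing positive sequence with $\lambda_{j+1}-\lambda_j\sim cj^{\alpha-1}$, where $c>0$ and $\alpha>2$. Then it is summable and satisfies $(R_n)$ for all large $n$.
\end{lem}

\begin{proof}
\emph{Step 1: estimates for $\Pi$.} After scaling, $\lambda_j\sim j^\alpha$, and $\mu_j=\lambda_j^\rho$ satisfies $\mu_{j+1}-\mu_j\to1$. Riemann sums for the first integral in \eqref{eq:integrals} give the standard asymptotic formula
\begin{equation}\label{eq:Pi1}
\log\Pi(p)=\frac A\rho\,p^\rho+o(|p|^\rho)\qquad(|p|\to\infty),
\end{equation}
uniformly in closed sectors that avoid the negative axis.

For $t>0$, let $j(t)$ be an index for which $\mu_j$ is closest to $t^\rho$. Put $g(u)=\log|1-u^{-\alpha}|$. The points $\mu_j/t^\rho$ with $j\ne j(t)$ are separated from each other, from $0$, and from $1$ by at least a constant times $t^{-\rho}$. Also, $|g|$ is integrable, and it is monotone near $0$, near infinity, and on each side of $1$. So the corresponding Riemann sums converge:
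\[
t^{-\rho}\sum_{j\ne j(t)}g(\mu_j/t^\rho)\longrightarrow\pi\cot\pi\rho>0\qquad(t\to\infty).
\]
Hence there is $b>0$ such that $\prod_{j\ne j(t)}|1-t/\lambda_j|\ge be^{bt^\rho}$ for all $t>0$. Taking $t=\lambda_j$ gives $|c_j|\le1/(b\lambda_j)$, so the sequence is summable. Taking $t=|p|$ and using \eqref{eq:factor} for the omitted factor gives
\begin{equation}\label{eq:Pi2}
|\Pi(p)|\ge b\,\frac{\Real(pe^{i\theta})}{|p|}\,e^{b|p|^\rho}\qquad(|\theta|\le\pi/2).
\end{equation}

\emph{Step 2: reduction.} For $z=|z|e^{i\theta}\in\Hp_*$ and $r>0$, Laplace inversion along the ray of argument $\theta$ gives
\begin{equation}\label{eq:inv}
G_n(z)=\frac{n!}{2\pi i}\int_{\Real(pe^{i\theta})=r}\frac{e^{pz}}{p^{n+1}\Pi(p)}\,dp.
\end{equation}
The integral converges absolutely by \eqref{eq:Pi2}. Let $\chi_n(z,r)$ be its modulus divided by the integral of the modulus of its integrand. On the line of integration, $|e^{tpz}|\le|e^{pz}|$ for $t\in[0,1]$. So $(R_n)$ holds as soon as $\inf_z\sup_r\chi_n(z,r)>0$. If the lemma is false, there are therefore $n_\nu\to\infty$ and $z_\nu\in\Hp_*$ such that
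\begin{equation}\label{eq:contra}
\sup_{r>0}\chi_{n_\nu}(z_\nu,r)\longrightarrow0.
\end{equation}
By conjugation, we may assume that $\arg z_\nu\in[0,\pi/2]$.

\emph{Step 3: the limiting phase.} For $(\kappa,\theta)\in[0,1]\times[0,\pi/2]$ and $w\in\Hp$, set
\[
\Phi_{\kappa,\theta}(w)=\kappa\log w+\frac{1-\kappa}\rho(e^{-i\theta}w)^\rho.
\]
Write $w=1+i\eta$ with $\eta=\tan\psi$ and $|\psi|<\pi/2$, and let $\omega=(1-\rho)\psi+\rho\theta\in(-\pi/2,\pi/2)$. Then
\[
\frac d{d\eta}\Real\Phi_{\kappa,\theta}(1+i\eta)=\cos\psi\,\Bigl[\kappa\sin\psi+(1-\kappa)\frac{\sin\omega}{\cos^\rho\psi}\Bigr].
\]
Since $|\psi-\omega|=\rho|\psi-\theta|<\pi/2$, we have $\tan\psi\tan\omega>-1$. As $\rho<1/2$, it follows that
\[
\frac d{d\psi}\frac{\sin\omega}{\cos^\rho\psi}=\frac{\cos\omega}{\cos^\rho\psi}\,(1-\rho+\rho\tan\psi\tan\omega)>0.
\]
The expression in square brackets thus has positive derivative. It is nonpositive at $\psi=-\rho\theta/(1-\rho)$ and nonnegative at $\psi=0$. So $\Real\Phi_{\kappa,\theta}$ has a unique minimum point $w_*$ on $\Real w=1$. This point depends continuously on $(\kappa,\theta)$, and $\Real\Phi_{\kappa,\theta}''(w_*)<0$. The number $\ell(\kappa,\theta)=\Phi_{\kappa,\theta}'(w_*)$ is real, and
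\[
\ell(\kappa,\theta)=\Real\bigl(w_*\Phi_{\kappa,\theta}'(w_*)\bigr)=\kappa+(1-\kappa)\Real\bigl((e^{-i\theta}w_*)^\rho\bigr)>0.
\]
By compactness, $\ell$ lies between two positive constants.

\emph{Step 4: conclusion.} Omit the index $\nu$ from $n$, $z$, and $\theta=\arg z$. For $r>0$, put $\Lambda=n+1+Ar^\rho$ and $\kappa=(n+1)/\Lambda$. As $r$ goes from $0$ to infinity, $\Lambda/r$ goes from infinity to $0$. We can therefore choose $r$ with $r|z|=\Lambda\ell(\kappa,\theta)$. Along a subsequence, $(\kappa,\theta)\to(\kappa_0,\theta_0)$.

The substitution $p=re^{-i\theta}w$ turns the integrand of \eqref{eq:inv} into a constant multiple of $e^{-\Lambda H_\nu(w)}$, where
\[
H_\nu(w)=\frac{(n+1)\log w+\log\Pi(re^{-i\theta}w)}\Lambda-\ell(\kappa,\theta)w.
\]
In each of the sectors above, and for every $\epsilon>0$, the error in \eqref{eq:Pi1} is at most $\epsilon|p|^\rho+C_\epsilon$. Since $\Lambda\to\infty$ and $\Lambda\ge Ar^\rho$, the functions $H_\nu$ converge locally uniformly in $\Hp$ to $\Phi_{\kappa_0,\theta_0}(w)-\ell(\kappa_0,\theta_0)w$. For $1/2\le\Real w\le2$ and $|w|\ge2$, \eqref{eq:Pi2} and $|w|^\rho\ge\rho\log|w|$ give
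\[
\Lambda\Real H_\nu(w)\ge n\log|w|+br^\rho|w|^\rho+\log(b/2)-2\Lambda\ell(\kappa,\theta)\ge\Lambda(b'\log|w|-C),
\]
with $b',C>0$ independent of $\nu$. All hypotheses of Lemma~\ref{lem:saddle} hold, and its conclusion contradicts \eqref{eq:contra}.
\end{proof}

\end{document}
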